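\documentclass{article}

\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[framemethod=TikZ]{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newmdenv[backgroundcolor=black!10,hidealllines=true,roundcorner=2mm]{graybox}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sign}{sign}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\rKL}{\rho_{\mathrm{KL}}}
\newcommand{\rMI}{\rho_{\mathrm{MI}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

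\begin{document}

\title{Composing Membership Information Leakage in Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A private dataset is rarely used to train only one model. Differential privacy handles multiple releases through composition theorems, which rely on independent noise. Average-case measures of membership leakage do not compose in general: two deterministic statistics can each be harmless and together expose the dataset. We ask whether this can happen for exact minimizers of regularized empirical risks. We prove that, for Gaussian records and squared loss, it cannot. The Kullback--Leibler membership information leakage of any number of models trained on the same $n$ records is at most $16n/(n-3/2)$ times the sum of their individual leakages. No noise is added, and the dimension, parameterizations, and regularizers are arbitrary. This follows from a geometric inequality: the variance explained by the common refinement of finite convex partitions of Gaussian space is at most $16$ times the sum of the variances that they explain separately. We extend the composition bound asymptotically to non-Gaussian data and other losses. We also show that it fails if the models are projected onto a finite set after training, although it holds if they are optimized over that set.
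\end{abstract}

\section{Introduction}
Organizations reuse their data. The same records train models for different tasks, with different architectures and regularizers, and each model is usually assessed for membership inference~\cite{shokri} on its own. Farokhi and Kaafar~\cite{FK} proposed two measures for this assessment, based on mutual information and on Kullback--Leibler divergence, and studied them for a minimizer of a regularized empirical risk. Unlike differential privacy, these measures can be small for a deterministic learner, because the other training records hide the target. However, all the models share these other records. An adversary who sees several models might cancel their effect, as one cancels a reused one-time pad.

In this paper, we ask whether \textbf{the leakage of several empirical risk minimizers is controlled by their individual leakages}. We first consider losses whose data-dependent part is Gaussian. The main example is the least-squares fit of an arbitrary nonlinear model to Gaussian records. We show that every minimizer, and every tuple of minimizers, has a log-concave likelihood as a function of the target record, even if the training problem is not convex. It follows that \textbf{the Kullback--Leibler leakage equals, up to a factor $1+\mathcal{O}(1/n)$, the explained variance divided by $n$}. The explained variance measures how well the normalized sample mean can be reconstructed from the models.

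We then prove that explained variance is subadditive up to the constant $16$. Hence, \textbf{the joint leakage of $K$ models is at most $16+\mathcal{O}(1/n)$ times the sum of their leakages}. The constant does not depend on $K$, the dimension, the number of parameters, or the numerical precision, and the bound is optimal up to this constant. The resulting bound on an adversary's advantage grows as $\sqrt K$, as in advanced composition for differential privacy, although here no fresh randomness is used.

Finally, we examine the assumptions. For non-Gaussian data, including linear regression with random inputs, \textbf{the mutual information leakage obeys the same bound up to an $o(1/n)$ term} when the dimension and $K$ are fixed. In contrast, \textbf{composition fails if the minimizers are rounded after training}, if the data distribution is unrestricted, or if one training problem is chosen after seeing the solution of another.

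\section{Related Work}
Membership inference from sample means goes back to~\cite{homer}, and its power is governed by the ratio of the dimension to the sample size~\cite{sankararaman,tracing}. The analysis in~\cite{FK} concerns a single model. Huang et al.~\cite{huang} recently studied the release of several models trained on one dataset, and derived additivity of leakage under a conditional independence assumption. That kind of assumption is what we need to avoid.

Composition theorems are available for differential privacy~\cite{DRV} and for Fisher information loss~\cite{hannun}. Both require randomized releases. Privacy notions that rely on the randomness of the data are known to compose only under additional conditions~\cite{bhaskar,pufferfish}.

For general deterministic releases, the known bounds count outputs. This is how noiseless privacy~\cite{noiseless} composes, and conditional mutual information~\cite{SZ} reduces to a conditional entropy of the output. In our notation, counting bounds the explained variance of $K$ models by $2\sum_j\log|\Theta_j|$, where $\Theta_j$ is the set of values of the $j$-th model; see~\cite{barnes} for bounds of this type. Such bounds deteriorate with every additional digit of precision. Our theorem recovers this bound up to a constant, and it remains informative for real-valued models. For linear statistics, it reduces to subadditivity of rank. We know of no earlier composition theorem for nonlinear noise-free models in terms of their actual leakages.

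Several of our ingredients come from convex geometry. Quantizers with convex cells have log-concave likelihoods by Pr\'ekopa's theorem~\cite{prekopa,aguila}. Conditional measures on continuous families of convex sets are studied in~\cite{caravenna,ciosmak}, and we treat the case that we need using generalized geodesics~\cite{AGS}. For a symmetric convex set, the variance deficit $\tau$ below is a normalized version of the total convex influence of~\cite{DNS}. Conditioning on a sum to create symmetry is a classical idea; see, e.g.,~\cite{MP}. Our contribution is to do this for many releases at once, at a cost proportional to their deficits instead of the dimension.

\section{Membership Information Leakage and Explained Variance}
We use the model of~\cite{FK}. The training dataset $\D$ is a uniformly random subset of size $n\geq 2$ of a universe $\{(x_i,y_i)\}_{i=1}^N$, with $N>n$, and $z_i\in\{0,1\}$ indicates whether record $i$ is selected. A model is trained by solving
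\begin{align}\label{eqn:ERM}
\theta^*\in\argmin_{\theta\in\Theta}\;\lambda g(\theta)+\frac1n\sum_{(x,y)\in\D}\ell(\mathfrak{M}(x;\theta),y),
\end{align}
where $\Theta$ may be finite or infinite. We consider $K$ such models $\theta_1^*,\dots,\theta_K^*$. They are trained on the same $\D$, and each has its own $\Theta$, $\mathfrak M$, $\ell$, $g$, and $\lambda$, fixed in advance. All logarithms are natural.

\begin{graybox}
\begin{definition}[Membership Information Leakage~\cite{FK}]
For a model or a tuple of models $\theta$, let $p_k$ be the law of $\theta$ given $(x_i,y_i)$ and $z_i=k$. Then
\begin{align*}
\rMI(\theta):=I(\theta;z_i|x_i,y_i),\qquad
\rKL(\theta):=\E\{\KL(p_1\|p_0)+\KL(p_0\|p_1)\}.
\end{align*}
\end{definition}
\end{graybox}

We have $\rMI\leq\rKL/4$~\cite[Corollary~1]{FK}. By Pinsker's inequality, the advantage of any adversary, i.e., its true positive rate minus its false positive rate, is at most $\sqrt{\rKL}/2$. We use the following assumptions.
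\begin{itemize}
\item[(A1)] The records are i.i.d.\ and independent of $(z_i)_{i=1}^N$.
\item[(A2)] There is a feature vector $\xi=\xi(x,y)\in\R^m$, with zero mean and identity covariance, such that each loss has the form $\ell(\mathfrak M(x;\theta),y)=a_0(\theta)-\ip{a(\theta)}{\xi(x,y)}+e(x,y)$.
\item[(A3)] Each minimum in~\eqref{eqn:ERM} is attained for every value in $\R^m$ of $s:=n^{-1/2}\sum_{(x,y)\in\D}\xi(x,y)$. Ties are broken by a measurable rule that sees only the set of minimizers.
\item[(A4)] The feature vector $\xi$ is Gaussian.
\end{itemize}

\begin{remark}[Scope]
Assumptions (A2) and (A4) hold for Gaussian records $y$, with any mean and covariance, and the loss $\|y-\mathfrak M(\theta)\|^2$. The map $\mathfrak M$ can describe sparse vectors, low-rank matrices, or the outputs of a neural network. Assumption (A2) alone also holds for linear regression with finite fourth moments, and for any square-integrable loss if $\Theta$ is finite. The minimum is attained if $\Theta$ is compact and $a_0,a,g$ are continuous. We do not assume that~\eqref{eqn:ERM} is convex.
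\end{remark}

The function
\begin{align*}
\Psi(s):=\max_{\theta\in\Theta}\{\ip{a(\theta)}{s}/\sqrt n-a_0(\theta)-\lambda g(\theta)\}
\end{align*}
is finite and convex, and thus differentiable almost everywhere. At a point of differentiability, the solutions of~\eqref{eqn:ERM} are the minimizers of $a_0+\lambda g$ subject to $a(\theta)=\sqrt n\,\nabla\Psi(s)$. Therefore, $\theta^*$ and $\nabla\Psi(s)$ determine each other.

Until Section~\ref{sec:general}, $s$ has the standard Gaussian law $\gamma$ on $\R^m$. A \emph{release} is the output of a Markov kernel applied to $s$. The letter $G$ denotes a standard Gaussian vector, independent of the other variables unless a coupling is specified.

\begin{graybox}
\begin{definition}[Explained Variance and Log-Concavity]
The explained variance of a release $\theta$ is
\begin{align*}
\V(\theta):=\E\|\E\{s|\theta\}\|^2=m-\E\|s-\E\{s|\theta\}\|^2.
\end{align*}
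For $t\in(0,1)$, write the law of $w_t:=\sqrt t\,s+\sqrt{1-t}\,G$ given $\theta$ as $e^{-\phi}\gamma$, where the smooth function $\phi$ depends on $t$ and $\theta$. The release is log-concave if, for every $t$, $\phi$ is almost surely convex.
\end{definition}
\end{graybox}

A linear statistic of rank $k$ has $\V=k$, and the sign of one coordinate has $\V=2/\pi$. By Bayes' rule, $e^{-\phi(w)}$ is also the density of $\theta$ given $w_t=w$ with respect to the marginal law of $\theta$. Pr\'ekopa's theorem states that marginals of log-concave functions are log-concave. It shows that the cell containing $s$, in a finite partition of $\R^m$ into convex sets, is a log-concave release. The next theorem does not need finiteness.

\begin{graybox}
\begin{theorem}\label{tho:logconcave}
If $\Psi_1,\dots,\Psi_K:\R^m\to\R$ are convex, the release $(\nabla\Psi_1(s),\dots,\nabla\Psi_K(s))$ is log-concave. In particular, under (A1)--(A4), every tuple of models trained by~\eqref{eqn:ERM} is log-concave.
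\end{theorem}
\end{graybox}

\begin{proof}
Let $\Psi=\sum_j\Psi_j$. Suppose that $\nabla\Psi(s)=\nabla\Psi(s')$ at two points where all $\Psi_j$ are differentiable. The nonnegative numbers $\Psi_j(s')-\Psi_j(s)-\ip{\nabla\Psi_j(s)}{s'-s}$ then sum to zero, so $\nabla\Psi_j(s)=\nabla\Psi_j(s')$ for every $j$. It thus suffices to treat $\theta=\nabla\Psi(s)$.

Let $\mu$ be the law of $\theta$ and fix $t$. The image of $\gamma_w:=\N(\sqrt t\,w,(1-t)I)$ under $\nabla\Psi$ is $\mu_w=e^{-\phi(w)}\mu$. Fix $w^0,w^1\in\R^m$ with midpoint $\bar w$. Let $A$ be a bounded Borel set of outputs, with $\mu(A)>0$, on which $\phi(w^0)$, $\phi(w^1)$, and $\phi(\bar w)$ are bounded. Put $\pi=\mu(\cdot|A)$ and
\begin{align*}
\nu_k:=\Big(\frac{\mathrm d\pi}{\mathrm d\mu_{w^k}}\circ\nabla\Psi\Big)\gamma_{w^k},\qquad k=0,1.
\end{align*}
These laws have finite entropy and second moment, $\nabla\Psi$ maps both to $\pi$, and $\KL(\nu_k\|\gamma_{w^k})=\KL(\pi\|\mu_{w^k})$.

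Let $Y\sim\pi*\N(0,\epsilon I)$, and let $X_k\sim\nu_k$ be the image of $Y$ under the optimal transport map for the quadratic cost. Differential entropy $h$ is concave along generalized geodesics~\cite[Proposition~9.3.9]{AGS}, which means that $\bar X=(X_0+X_1)/2$ satisfies $h(\bar X)\geq(h(X_0)+h(X_1))/2$. Since $\|x-\sqrt t\,w\|^2$ is jointly convex in $(x,w)$, we obtain
\begin{align}\label{eqn:geodesic}
\KL(\mathrm{Law}(\bar X)\|\gamma_{\bar w})\leq\tfrac12\KL(\pi\|\mu_{w^0})+\tfrac12\KL(\pi\|\mu_{w^1}).
\end{align}
Let $\epsilon\to0$ along a sequence on which $(Y,X_0,X_1)$ converges in law, and keep the same notation for the limit. Inequality~\eqref{eqn:geodesic} persists by lower semicontinuity, so $\bar X$ has a density. Limits of optimal couplings are optimal, and the optimal coupling of $\nu_k$ and $\pi$ is unique by Brenier's theorem~\cite[Theorems~5.20 and~9.4]{villani}. Hence, $Y=\nabla\Psi(X_0)=\nabla\Psi(X_1)$. It follows that $Y$ is a subgradient of $\Psi$ at $\bar X$, and so $Y=\nabla\Psi(\bar X)$ almost surely. By data processing, the left-hand side of~\eqref{eqn:geodesic} is at least $\KL(\pi\|\mu_{\bar w})$.

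Since $\KL(\pi\|\mu_w)=-\log\mu(A)+\int\phi(w)\,\mathrm d\pi$, we have shown that $\int_A[\phi(w^0)+\phi(w^1)-2\phi(\bar w)]\,\mathrm d\mu\geq0$ for every such $A$. Thus, almost surely, the midpoint inequality holds for all rational $w^0,w^1$. Continuity of $\phi$ gives convexity.
\end{proof}

We use two standard facts. First, if $0\preceq\nabla^2\phi\preceq LI$, then
\begin{align}\label{eqn:coco}
\|\nabla\phi(w)-\nabla\phi(w')\|^2\leq L\ip{\nabla\phi(w)-\nabla\phi(w')}{w-w'}.
\end{align}
Second, let $\nu=e^{-\phi}\gamma$ with $\phi$ convex, and let $\mathcal W$ be the quadratic Wasserstein distance. The Talagrand and logarithmic Sobolev inequalities~\cite{OV} give
\begin{align}\label{eqn:talagrand}
\mathcal W^2(\nu,\gamma)\leq2\KL(\nu\|\gamma)\leq\int\|\nabla\phi\|^2\,\mathrm d\nu,\qquad \mathcal W^2(\nu,\gamma)\leq2\KL(\gamma\|\nu).
\end{align}

\begin{lemma}\label{lem:cell}
Let $v$ be a square-integrable random vector in $\R^m$ with mean $b$ and variance deficit $\tau:=m-\E\|v-b\|^2$. Let $t\in(0,1)$ and $L=t/(1-t)$. Suppose that $w=\sqrt t\,v+\sqrt{1-t}\,G$ has law $\nu=e^{-\phi}\gamma$ with $\phi$ convex. Then $\nabla^2\phi\preceq LI$,
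\begin{align*}
\E\ip{\nabla\phi(w)}{w-\E w}=t\tau\geq0,\qquad\text{and}\qquad
\mathcal W^2(\nu,\gamma)\leq\E\|\nabla\phi(w)\|^2\leq t\|b\|^2+Lt\tau.
\end{align*}
\end{lemma}

\begin{proof}
The density of $w$ is $e^{-\|w\|^2/(2(1-t))}$ times a Laplace transform, which is log-convex. This gives the Hessian bound. Integration by parts gives $\E\{\nabla\phi(w)+w\}=0$ and $\E\ip{\nabla\phi(w)+w}{w-\E w}=m$. Since $\E\|w-\E w\|^2=m-t\tau$, the identity follows. Applying~\eqref{eqn:coco} to two independent copies of $w$ shows that $\E\|\nabla\phi(w)+\sqrt t\,b\|^2\leq Lt\tau$. Now use~\eqref{eqn:talagrand}.
\end{proof}

\begin{graybox}
\begin{theorem}\label{tho:formula}
Assume (A1)--(A4). Every model or tuple of models $\theta$ trained by~\eqref{eqn:ERM} satisfies
\begin{align*}
\frac{\V(\theta)}{n}\leq\rKL(\theta)\leq\frac{\V(\theta)}{n-3/2}.
\end{align*}
\end{theorem}
\end{graybox}

\begin{proof}
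A non-member is independent of $\theta$. A member affects $\theta$ only through its feature vector $\xi_1$, and $(s,\xi_1)$ has the law of $(s,w_t)$ with $t=1/n$. Let $\nu=e^{-\phi}\gamma$ be the law of $\xi_1$ given $\theta$. Then
\begin{align*}
\rKL(\theta)=\E\{\KL(\nu\|\gamma)+\KL(\gamma\|\nu)\}=\E\Big\{\int\phi\,\mathrm d\gamma-\int\phi\,\mathrm d\nu\Big\}.
\end{align*}
By Theorem~\ref{tho:logconcave}, Lemma~\ref{lem:cell} applies to the law of $s$ given $\theta$. Its mean and deficit satisfy $\E\|b\|^2=\E\tau=\V(\theta)$. By~\eqref{eqn:talagrand}, the two divergences sum to at least $\mathcal W^2(\nu,\gamma)\geq t\|b\|^2$, which proves the lower bound.

For the upper bound, couple $w\sim\nu$ and $G\sim\gamma$ optimally and use $\phi(G)-\phi(w)\leq\ip{\nabla\phi(w)}{G-w}+L\|G-w\|^2/2$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:cell} give
\begin{align*}
\rKL(\theta)\leq\Big(1+\frac L2\Big)t(1+L)\V(\theta)=\frac{n-1/2}{(n-1)^2}\V(\theta)\leq\frac{\V(\theta)}{n-3/2}.
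\end{align*}
\end{proof}

Theorem~\ref{tho:formula} shows that \textbf{explained variance acts as the effective number of parameters of a model for membership inference}. It remains to show that it adds up like a number of parameters.

\section{Does Membership Information Leakage Compose?}
Explained variance is not subadditive for general releases. The following theorem is our main result.

\begin{graybox}
\begin{theorem}\label{tho:main}
Let $\theta_1,\dots,\theta_K$ be log-concave releases that are conditionally independent given $s$, as is automatic for deterministic releases. Then
\begin{align*}
\V(\theta_1,\dots,\theta_K)\leq16\sum_{j=1}^K\V(\theta_j).
\end{align*}
\end{theorem}
\end{graybox}

The idea is easiest to see for partitions. Integration by parts writes the variance deficit of a cell as a sum over its facets, each weighted by its distance from the centroid. Intersecting with other cells moves the centroid. In a centrally symmetric cell, this can at most double the distance to a facet. For a general cell, we give the adversary extra information that also confines $s$ to a reflected copy of the cell. One Gaussian vector, shared by all the releases, generates these reflections.

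\begin{proof}
Write $\theta=(\theta_1,\dots,\theta_K)$.

\emph{Step 1: smoothing.} For $\eta\in(0,1)$, let $\theta_j^\eta$ be the output of the $j$-th kernel on the input $\sqrt\eta\,s+\sqrt{1-\eta}\,G_j$, with independent standard Gaussian $G_j$. This input and $s$ have the same joint law as $s$ and $w_\eta$. Hence, $\V(\theta_j^\eta)=\eta\V(\theta_j)$. Moreover, the law of $s$ given $\theta_j^\eta$ is $e^{-W_j}\gamma$, where $W_j$ is smooth and $0\preceq\nabla^2W_j\preceq\frac{\eta}{1-\eta}I$. Note that
\begin{align*}
\V(\theta)=\sup_F\E\{2\ip{F(\theta)}{s}-\|F(\theta)\|^2\},
\end{align*}
where, by density in $L^2$, the coordinates of $F$ can be restricted to finite sums of products $\prod_jf_j(\theta_j)$ of bounded functions. As $\eta\to1$, $\E\{f_j(\theta_j^\eta)|s\}\to\E\{f_j(\theta_j)|s\}$ in $L^2$, by strong continuity of the Ornstein--Uhlenbeck semigroup. By conditional independence, the expectation above converges for each such $F$. Therefore, $\V(\theta)\leq\liminf_{\eta\to1}\V(\theta^\eta)$. It suffices to prove the theorem for the smoothed releases, and we drop the superscript $\eta$.

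Let $b_j=\E\{s|\theta_j\}$, $v_j=s-b_j$, and $\tau_j=m-\E\{\|v_j\|^2|\theta_j\}$, so that $\E\tau_j=\V(\theta_j)$. The law of $v_j$ given $\theta_j$ is $e^{-U_j}\gamma$, where $U_j(v)=W_j(b_j+v)+\ip{b_j}{v}+\|b_j\|^2/2$ is convex. Integration by parts gives
\begin{align}\label{eqn:moments}
\E\{v_j|\theta_j\}=\E\{\nabla U_j(v_j)|\theta_j\}=0,\qquad \E\{\ip{\nabla U_j(v_j)}{v_j}|\theta_j\}=\tau_j\geq0.
\end{align}
These identities, the Hessian bound, and $\int e^{-U_j}\mathrm d\gamma=1$ imply that $|U_j(v)|+\|\nabla U_j(v)\|^2\leq C(1+\|v\|^2)$, with $C$ depending only on $m$ and $\eta$. The same holds for the functions $\Phi_j$ below. This justifies all the expectations and integrations by parts that follow.

\emph{Step 2: auxiliary variables.} Let $\sigma^2=49/192$ and let $\zeta\sim\N(0,\sigma^2I)$ be independent of $(s,\theta)$. Define
\begin{align*}
\Phi_j(\zeta):=-\log\int e^{-U_j(\zeta+\sqrt{2/3}\,u)}\,\gamma(\mathrm du),
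\end{align*}
which is convex by Pr\'ekopa's theorem. Given $(s,\theta,\zeta)$, draw $v_1',\dots,v_K'$ independently, where $v_j'$ has density $e^{\Phi_j(\zeta)-U_j(\cdot)}$ with respect to $\N(\zeta,\frac23I)$. We claim that
\begin{align}\label{eqn:cost}
\E\ip{\nabla U_j(v_j)-\nabla U_j(v_j')}{v_j-v_j'}\leq\tfrac{87}{28}\V(\theta_j).
\end{align}
To prove this, condition on $\theta_j$ and omit the index $j$. The vectors $v$ and $v'$ are then independent, so~\eqref{eqn:moments} shows that the conditional expectation of the inner product is $\tau+\E\ip{\nabla U(v')}{v'}$. Differentiating the definition of $\Phi$ and integrating by parts gives
\begin{align*}
\E\{\nabla U(v')|\zeta\}=\nabla\Phi(\zeta),\qquad
\E\{\ip{\nabla U(v')}{v'-\zeta}|\zeta\}=-\tfrac23e^{\Phi(\zeta)}\Delta e^{-\Phi}(\zeta)\leq\tfrac23\Delta\Phi(\zeta).
\end{align*}
Since $\sigma^2\E\Delta\Phi(\zeta)=\E\ip{\nabla\Phi(\zeta)}{\zeta}$, we obtain
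\begin{align}\label{eqn:vprime}
\E\ip{\nabla U(v')}{v'}\leq\Big(1+\frac{2}{3\sigma^2}\Big)\E\ip{\nabla\Phi(\zeta)}{\zeta}=\tfrac{177}{49}\E\ip{\nabla\Phi(\zeta)}{\zeta}.
\end{align}

The law of $w=\sqrt{1/3}\,v+\sqrt{2/3}\,G$ is $e^{-\phi}\gamma$ with $\phi(w)=\Phi(w/\sqrt3)$. Apply Lemma~\ref{lem:cell} with $t=1/3$, $L=1/2$, and $b=0$. It provides a standard Gaussian vector $G'$, coupled with $w$, such that
\begin{align*}
\E\ip{\nabla\phi(w)}{w}=\tau/3,\qquad\E\|G'-w\|^2\leq\E\|\nabla\phi(w)\|^2\leq\tau/6.
\end{align*}
Put $\delta=\nabla\phi(\frac78G')-\nabla\phi(w)$. By~\eqref{eqn:coco},
\begin{align*}
\tfrac18\ip{\delta}{G'}=\ip{\delta}{G'-w}-\ip{\delta}{\tfrac78G'-w}\leq\|\delta\|\|G'-w\|-2\|\delta\|^2\leq\tfrac18\|G'-w\|^2.
\end{align*}
Consequently,
\begin{align*}
\E\ip{\nabla\phi(\tfrac78G')}{G'}=\E\ip{\nabla\phi(w)}{w}+\E\ip{\nabla\phi(w)}{G'-w}+\E\ip{\delta}{G'}\leq\frac\tau3+\frac\tau6+\frac\tau6=\frac{2\tau}3.
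\end{align*}
As $\sqrt3\,\zeta$ has the law of $\frac78G'$, this gives $\E\ip{\nabla\Phi(\zeta)}{\zeta}\leq7\tau/12$. By~\eqref{eqn:vprime}, $\E\ip{\nabla U(v')}{v'}\leq59\tau/28$, and~\eqref{eqn:cost} follows.

\emph{Step 3: a lower bound on the estimation error.} Give the adversary the information
\begin{align*}
\mathcal G:=(\theta,q,u_1,\dots,u_K),\qquad q:=s+\zeta,\qquad u_j:=v_j'-\zeta.
\end{align*}
Let $\mathcal E=\E\|s-\E\{s|\mathcal G\}\|^2$ and $\kappa=1+\sigma^{-2}=241/49$. The likelihood of $\theta_j$ is $e^{-W_j(s)}$, and the change of variables $(s,\zeta,v')\mapsto(s,q,u)$ is linear. Hence, the density of $s$ given $\mathcal G$ is proportional to $e^{-P}$, where
\begin{align*}
P(s)=\frac{\|s\|^2}2+\frac{\|q-s\|^2}{2\sigma^2}+\sum_{j=1}^K\big[W_j(s)+U_j(q+u_j-s)-\Phi_j(q-s)\big].
\end{align*}
Let $\tilde s$ be a conditionally independent copy of $s$ given $\mathcal G$. Put $\tilde\zeta=q-\tilde s$, $\tilde v_j=\tilde s-b_j$, and $\tilde v_j'=\tilde\zeta+u_j$. Given $\mathcal G$, these have the same laws as $\zeta$, $v_j$, and $v_j'$. They also satisfy
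\begin{align}\label{eqn:reflection}
s-\tilde s=\tilde\zeta-\zeta=v_j-\tilde v_j=\tilde v_j'-v_j'.
\end{align}
Integration by parts gives $\E\ip{\nabla P(s)}{s-\tilde s}=m$. The $\mathcal G$-measurable terms of $\nabla P$ contribute nothing to this expectation, and $\E\ip{s}{s-\tilde s}=\mathcal E$. Using~\eqref{eqn:reflection}, we get
\begin{align*}
m=\kappa\mathcal E+\sum_{j=1}^K\E\big\{\ip{\nabla U_j(v_j)}{\tilde v_j'-v_j'}+\ip{\nabla U_j(v_j')}{\tilde v_j-v_j}+\ip{\nabla\Phi_j(\zeta)}{\tilde\zeta-\zeta}\big\}.
\end{align*}
Convexity bounds the three terms as follows:
\begin{align*}
\ip{\nabla U_j(v_j)}{\tilde v_j'-v_j'}&\leq U_j(\tilde v_j')-U_j(v_j)+\ip{\nabla U_j(v_j)}{v_j-v_j'},\\
\ip{\nabla U_j(v_j')}{\tilde v_j-v_j}&\leq U_j(\tilde v_j)-U_j(v_j')+\ip{\nabla U_j(v_j')}{v_j'-v_j},\\
\ip{\nabla\Phi_j(\zeta)}{\tilde\zeta-\zeta}&\leq\Phi_j(\tilde\zeta)-\Phi_j(\zeta).
\end{align*}
When we add these inequalities and take expectations, the function values cancel. What remains is the left-hand side of~\eqref{eqn:cost}, which involves only the $j$-th release. Therefore,
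\begin{align}\label{eqn:lower}
m-\kappa\mathcal E\leq\frac{87}{28}\sum_{j=1}^K\V(\theta_j).
\end{align}

\emph{Step 4: an upper bound on the estimation error.} The estimator $\hat s=(\E\{s|\theta\}+q/\sigma^2)/\kappa$ is $\mathcal G$-measurable, and $\kappa(s-\hat s)=s-\E\{s|\theta\}-\zeta/\sigma^2$. Since $\zeta$ is independent of $(s,\theta)$,
\begin{align*}
\kappa^2\mathcal E\leq m-\V(\theta)+m/\sigma^2=\kappa m-\V(\theta).
\end{align*}
Thus, $\V(\theta)\leq\kappa(m-\kappa\mathcal E)$. The theorem follows from~\eqref{eqn:lower}, because $\frac{241}{49}\cdot\frac{87}{28}<16$.
\end{proof}

Combining Theorems~\ref{tho:logconcave}--\ref{tho:main} gives the composition bound.

\begin{graybox}
\begin{corollary}\label{cor:composition}
Assume (A1)--(A4). For all $K$, $m$, and $n\geq2$,
\begin{align*}
4\rMI(\theta_1^*,\dots,\theta_K^*)\leq\rKL(\theta_1^*,\dots,\theta_K^*)\leq\frac{16n}{n-3/2}\sum_{j=1}^K\rKL(\theta_j^*).
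\end{align*}
\end{corollary}
\end{graybox}

Corollary~\ref{cor:composition} shows that \textbf{the leakages of the individual models certify their joint release}. Models fitted to independent blocks of coordinates have exactly additive $\rKL$ and $\V$, so the best constant in Theorem~\ref{tho:main} lies between $1$ and $16$. It equals $1$ for two releases if one of them is linear.

\begin{proposition}\label{prop:linear}
If $\theta$ is log-concave and $B$ is a matrix of rank $k$, then $\V(\theta,Bs)\leq\V(\theta)+k$.
\end{proposition}

\begin{proof}
After a rotation, $s=(s',s'')$ and $Bs$ is equivalent to $s'\in\R^k$. As in Step~1, we may assume that $s$ given $\theta$ has law $e^{-W}\gamma$, with $W$ smooth and convex. Condition on $\theta$ and let $\Omega(s',u)=-\log\E e^{-W(s',u+G)}$, where $u,G\in\R^{m-k}$. This function is convex and $\Omega_{uu}\preceq I$, so a Schur complement gives $\Omega_{s'u}\Omega_{us'}\preceq\Omega_{s's'}$.

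The negative log-density of $s'$ has Hessian $H=I+\Omega_{s's'}(s',0)$. The map $\E\{s|s'\}=(s',-\nabla_u\Omega(s',0))$ therefore has a Jacobian $J$ with $J^\top J\preceq H$. Apply the Brascamp--Lieb inequality $\mathrm{Var}(f(s'))\leq\E\{\nabla f^\top H^{-1}\nabla f\}$~\cite{BL} to each coordinate. It bounds the total variance of $\E\{s|s'\}$ by $\E\trace(JH^{-1}J^\top)\leq k$. The average of this variance over $\theta$ is $\V(\theta,Bs)-\V(\theta)$.
\end{proof}

\begin{remark}[Membership vs Label Reconstruction]
Theorem~\ref{tho:main} also applies to regression with arbitrary public inputs and i.i.d.\ Gaussian label noise. Take $s\in\R^n$ to be the standardized noise. The squared loss of any predictor, including a deep network, is affine in $s$ up to a term that does not depend on the parameters. Hence, the label variance that can be reconstructed from $K$ global minimizers is at most $16$ times the sum of what can be reconstructed from each.
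\end{remark}

\section{Composition for Non-Gaussian Data}\label{sec:general}
We now replace (A4) by a weak regularity condition. It holds, for instance, for linear regression with jointly Gaussian inputs and outputs, where $\xi$ is a quadratic function of the record.

\begin{graybox}
\begin{theorem}\label{tho:general}
Fix $K$ and the law of $\xi$. Assume (A1)--(A3) and that
\begin{itemize}
\item[(A5)] the sum of some number of independent copies of $\xi$ has finite differential entropy.
\end{itemize}
Then, as $n\to\infty$,
\begin{align*}
\rMI(\theta_1^*,\dots,\theta_K^*)\leq16\sum_{j=1}^K\rMI(\theta_j^*)+o(1/n),
\end{align*}
uniformly over $N$ and over the training problems, which may depend on $n$.
\end{theorem}
\end{graybox}

\begin{proof}
Let $\alpha=n/N$. By Theorems~\ref{tho:logconcave} and~\ref{tho:main}, it suffices to show that every sequence of Borel maps $Q=Q_n$ satisfies
\begin{align}\label{eqn:universal}
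n\rMI(Q(s))=\tfrac12\alpha(1-\alpha)\,\E\|\E\{G|Q(G)\}\|^2+o(1).
\end{align}
We use the entropic central limit theorem~\cite{barron,BM}: under (A5), $\KL(\mathrm{Law}(s)\|\gamma)\to0$. The rest is a version of the classical argument that statistics preserve differentiability in quadratic mean~\cite{LY}.

Let $\xi_1,\dots,\xi_n$ be the feature vectors of the members, and let $\xi'$ be an independent copy. Let $R$ be the density of the law of $(\xi_1,s)$ with respect to that of $(\xi',s)$, evaluated at $(\xi',s)$. With $\psi(r)=r\log r-r+1$, we have $\E\psi(R)=I(\xi_1;s)$. For $l=\lfloor\epsilon n\rfloor$, independence of the records gives
\begin{align*}
l\,I(\xi_1;s)\leq I(\xi_1,\dots,\xi_l;s)=h(\xi_1+\dots+\xi_n)-h(\xi_{l+1}+\dots+\xi_n)\to-\frac m2\log(1-\epsilon).
\end{align*}
In particular, $R$ exists for large $n$. Letting $\epsilon\to0$ shows that $T:=\sign(R-1)\sqrt{2n\psi(R)}$ satisfies $\limsup\E T^2\leq m$. There is a constant $C$ with $|r-1-\sign(r-1)\sqrt{2\psi(r)}|\leq C\psi(r)$ for all $r\geq0$, so $\E|\sqrt n(R-1)-T|\to0$.

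Let $s^-=s-\xi_1/\sqrt n$. For a smooth, compactly supported $f$, the central limit theorem, $\E\xi_1=0$, and Gaussian integration by parts give
\begin{align*}
\E\{\sqrt n(R-1)f(\xi',s)\}&=\sqrt n\,\E\{f(\xi',s^-+\xi'/\sqrt n)-f(\xi',s^-+\xi_1/\sqrt n)\}\\
&\to\E\ip{\nabla_sf(\xi',G)}{\xi'}=\E\{\ip{\xi'}{G}f(\xi',G)\}.
\end{align*}
The variable $Z=\ip{\xi'}{s}$ has $\E Z^2=m$, and $Z^2$ is uniformly integrable in $n$. Taking $f$ to be smooth truncations of the inner product shows that $\E\{TZ\}\to m$. Hence, $\E(T-Z)^2\to0$. It follows that $\sqrt n(R-1)-Z\to0$ in $L^1$ and that $n\psi(R)$ is uniformly integrable.

Now let $b=\E\{s|Q(s)\}$ and $\bar R=\E\{R|\xi',Q(s)\}$. Then $\sqrt n(\bar R-1)-\ip{\xi'}{b}\to0$ in $L^1$, and
\begin{align*}
\rMI(Q(s))=\E\psi_\alpha(\bar R),\qquad\psi_\alpha(r):=\alpha\psi(r)-\psi(1-\alpha+\alpha r).
\end{align*}
We have $0\leq\psi_\alpha\leq\psi$ and, uniformly in $\alpha$, $\psi_\alpha(r)=\frac12\alpha(1-\alpha)(r-1)^2+\mathcal O(|r-1|^3)$ near $r=1$. Therefore, $n\psi_\alpha(\bar R)-\frac12\alpha(1-\alpha)\ip{\xi'}{b}^2\to0$ in probability. Both terms are uniformly integrable by Jensen's inequality, so $n\rMI(Q(s))=\frac12\alpha(1-\alpha)\E\|b\|^2+o(1)$.

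Finally, write $b=\beta(Q(s))$ and let $\beta_M=\beta\mathbf 1_{\|\beta\|\leq M}$. By Pinsker's inequality, $s$ converges to $G$ in total variation. For fixed $M$, this gives
\begin{align*}
\E\|\E\{G|Q(G)\}\|^2\geq\E\{2\ip{\beta_M(Q(G))}{G}-\|\beta_M(Q(G))\|^2\}=\E\{\|b\|^2\mathbf 1_{\|b\|\leq M}\}+o(1).
\end{align*}
Uniform integrability of $\|b\|^2$ lets us remove the truncation. The same argument with $s$ and $G$ exchanged completes the proof of~\eqref{eqn:universal}.
\end{proof}

By~\eqref{eqn:universal}, $1/n$ is the natural scale of the leakage at a fixed sampling ratio $n/N$. Thus, \textbf{composition holds to leading order for non-Gaussian data, with the same constant}.

\section{Counterexamples}
We close with three ways in which composition can fail. The first concerns finite precision. In~\cite{FK}, the minimizer $\theta_{\mathrm c}^*$ over a continuous set $\Theta_{\mathrm c}$ is projected onto a finite set $\Theta_{\mathrm d}$, and Remark~4 there notes that optimizing over $\Theta_{\mathrm d}$ gives the same large-sample conclusion. Corollary~\ref{cor:composition} covers optimization over either set. It does not extend to the projection.

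\begin{graybox}
\begin{proposition}\label{prop:projection}
Let the records be $\N(0,I_m)$, and let $n\geq2$ and $\delta>0$. There are two least-squares problems with strongly convex regularizers whose projected solutions each have $\rKL\leq\delta$, while the pair has $\rKL\geq2m/(\pi n)$.
\end{proposition}
\end{graybox}

\begin{proof}
Leakage is additive over independent coordinates, so take $m=1$. Let $\theta=(\theta',\theta'')\in\Theta_{\mathrm c}=\R\times[-1,1]$ and $\Theta_{\mathrm d}=\{(0,-1),(0,1)\}$. Use the loss $(y-\theta')^2$, $\lambda=1$, and
\begin{align*}
g_j(\theta)=\theta'^2+(\theta''-\epsilon f_j(2\theta'))^2,\qquad f_1(u)=\sin(\omega u),\qquad f_2(u)=\sin(\omega u)\tanh u.
\end{align*}
For each $\omega$, both regularizers are strongly convex on $\Theta_{\mathrm c}$ if $\epsilon$ is small. With $\bar y$ the sample mean, the minimizer is $(\bar y/2,\epsilon f_j(\bar y))$, and its projection records $\sign f_j(\bar y)$.

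Given a member $y_1$, the density of $\bar y$ is Gaussian with a fixed variance. This density, and its product with $\sign(u)$, have total variation bounded independently of $y_1$. Since $\sign\sin(\omega u)$ has an antiderivative bounded by $\pi/\omega$, we get $\P\{f_j(\bar y)>0|y_1\}=1/2+\mathcal O(1/\omega)$ uniformly in $y_1$. Each leakage therefore tends to zero as $\omega\to\infty$. The product of the two signs is $\sign\bar y$, which is the least-squares fit over $\{-1,1\}$. Data processing and Theorem~\ref{tho:formula} give $\rKL\geq2/(\pi n)$ for the pair.
\end{proof}

Hence, for composition, \textbf{the order of optimization and rounding matters}.

\begin{remark}[Gaussian vs Arbitrary Data]
Let a record be $(G,G+\epsilon H)$, where $G\sim\N(0,1)$ and $H$ is independent and uniform on $M\geq2$ rationally independent numbers. Release the sample mean of each coordinate. The first has $\rKL=1/(n-1)$, and the leakage of the second tends to this value as $\epsilon\to0$, by dominated convergence. Their difference reveals all the values of $H$ in the dataset. The pair thus has $\rKL=\infty$ and admits an attack with advantage at least $1-n/M$.
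\end{remark}

\begin{remark}[Fixed vs Adaptive Training]
Every finite convex $\Psi$ arises from a least-squares problem, by building the regularizer from its convex conjugate. Let the first model release the coordinate $s_1$. For $c\in\R$, let the second release the gradient of
\begin{align*}
\Psi_c(s)=\max\{M|s_1-c|,\sqrt{1+\|s\|^2}\}.
\end{align*}
This gradient reveals $s$ on the set $A_c$ where the second term is larger, and only $\sign(s_1-c)$ elsewhere. The set $A_c$ is symmetric in the other coordinates, so the explained variance is at most $1+\E\{\|s\|^2\mathbf 1_{A_c}\}$. This tends to $1$, uniformly in $c$, as $M\to\infty$. Yet the adaptive choice $c=s_1$ always reveals $s$, which has explained variance $m$.
\end{remark}

\section{Conclusions and Future Work}
We proved that the membership information leakage of exact empirical risk minimizers composes linearly without added noise. The bound holds at every sample size and dimension for Gaussian features, and to leading order for non-Gaussian features of fixed dimension. Like the leakage measures themselves, it is an average over records and does not protect each outlier. We do not know whether the constant $16$ can be replaced by $1$, as Proposition~\ref{prop:linear} suggests. Other open directions are a non-asymptotic bound for regression with random inputs, and a composition theorem for the local minimizers found by gradient descent, whose likelihoods need not be log-concave.

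\end{document}
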